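# Sharp Detection Boundaries for Structural Breaks in Predictive Regression with Many Stochastic Trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictors are screened before change points are sought because redundant predictors obscure breaks. We ask how much a redundant stochastic trend obscures, and how much of the loss screening can recover. Consider a Gaussian predictive regression with $T$ observations and $p$ predictors driven by $r\to\infty$ trends. When $r=o(T)$, a level shift $\delta$ has effective sample size $(T-p)/(4r)$ at every interior date, and its sharp detection boundary is $\delta^2=8r\log r/(T-p)$. A closed form also covers $r$ proportional to $T$. A scan of the intercept alone attains this boundary, and it is also asymptotically optimal against changes in all $r$ trend coefficients. When at most $s$ trends are active, the best possible screening replaces $r$ by $s\log r$ in the boundary. It therefore cannot match an oracle that knows the active set.

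## 1 INTRODUCTION

Parameter instability is a long-standing concern in regressions with persistent predictors. Break tests with a fixed number of $I(1)$ regressors are studied by Kejriwal and Perron (2010) and Kejriwal, Perron and Yu (2022). For stationary regressors of growing dimension, Gupta and Seo (2025) construct optimal tests from recentred quadratic forms, and Cho and Li (2025) obtain minimax detection rates. Sparse estimation with many $I(1)$ predictors and no breaks is treated by Mei and Shi (2024) and Chen et al. (2026).

Qin, Zhang, Zhang and Zu (2026) bring these features together. Their predictors load on a diverging number $r$ of unit-root factors. They screen the predictors first and then locate breaks by Ratio-Controlled Regression Screening (RCRS), which maximizes a local residual sum of squares (RSS). Their case for this order of operations rests on the feasibility of least squares and on simulations. Their theory gives sufficient conditions for consistency, which force $p=o(T^{1/2})$ and $r=o(T^{1/10})$.

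This leaves a basic question. *What does a redundant stochastic trend cost in break detection, and how much of that cost can screening remove?* A redundant stationary predictor costs one degree of freedom. Trends should cost more, since independent random walks can reproduce other paths (Phillips, 1998). We know of no earlier detection boundary for breaks with a diverging number of integrated regressors. We give three results.

First, we compute how much of a level shift survives regression on the predictors. The effective sample size falls from order $T$ to order $T/r$, and it no longer depends on the break date.

Second, we find the optimal limiting power against changes in the intercept and the trend coefficients, for any $r\to\infty$ and $p\le(1-\varepsilon)T$. A scan of the intercept attains it. This scan detects changes in the trend coefficients at the scale $\sqrt{r\log r}/T$. The Chow test of all coefficients is powerless below $r^{3/4}/T$, even at the true date.

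Third, we find the sharp boundary under sparsity, allowing $r\gg T$. Having $s$ active trends at unknown positions among $r$ costs as much as keeping $s\log r$ trends in the regression.

Section 2 gives the model and the tests, Section 3 states the theory, and Section 4 concludes. The proofs are in the supplementary material.

**Notational Conventions.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_0$ for the number of nonzero entries. The positive semidefinite order is $\preceq$, and TV is total variation distance. We write $a_T\sim b_T$ if $a_T/b_T\to1$, and $a_T\asymp b_T$ if the two have the same order. For random variables, $Y_T\prec a_T$ means $(\mathrm E|Y_T|^q)^{1/q}=O(a_T)$ for every fixed $q\ge1$.

## 2 MODEL AND TESTS

### 2.1 Models

Let $x_t=(z_t',w_t')'\in\mathbb R^p$, where $z_t$ is stationary and $w_t$ has the factor structure of Qin et al. (2026). For $t=1,\dots,T$,

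$$y_{t+1}=\mu+\gamma'x_t+(\delta+d'Q'w_t)1_{\{t>k\}}+u_{t+1},\tag{2.1}$$

$$w_t=QF_t+e_t,\qquad F_t=F_{t-1}+v_t,\qquad F_0=0,\qquad Q'Q=I_r .\tag{2.2}$$

At the unknown date $k$, the intercept changes by $\delta$ and the trend coefficients change by $d\in\mathbb R^r$. The null hypothesis is $\delta=0$, $d=0$.

Let $y=(y_2,\dots,y_{T+1})'$, and let $X$ have rows $x_t'$. Let $\mathcal H\subset\mathbb R^T$ be the space of centred vectors, and let $f_k\in\mathcal H$ be the centred version of the step $(1_{\{t>k\}})_{t\le T}$. On $\mathcal H$ define

$$K=\sum_{k=1}^{T-1}f_kf_k',\qquad C=K+\sigma_e^2I,\qquad H_\beta=(I+\beta C)^{-1},\qquad\psi(\beta)=\log\det(I+\beta C).$$

Under Assumption 1 below, $C$ is the covariance of the centred path of each coordinate of $Q'w_t$. We write $\phi_\beta$ for the $N(0,I+\beta C)$ density on $\mathcal H$.

**Remark 2.1.** The theory of Qin et al. (2026) concerns changes in the coefficients of centred stationary combinations of the predictors. Model (2.1) treats the complementary directions, which their regime-wise regressions also refit.

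### 2.2 The Level Scan

Let $\mathcal G(r)$ be the multiples of $\lceil T/(r\log r)\rceil$ in $\{1,\dots,T-1\}$, and let $\mathrm{cv}(r)=\{2\log(r\log r)\}^{1/2}$.

1. Let $M$ be the residual projection of the regression on an intercept and all $p$ predictors.
2. For $l\in\mathcal G(r)$, compute $Z_l=f_l'My/\|Mf_l\|$.
3. Reject if $\max_l|Z_l|>\mathrm{cv}(r)$, and let $\hat k$ be the maximizer.

**Remark 2.2.** Here $Z_l^2$ is the classical Chow statistic for the intercept. Only the grid and the critical value depend on $r$, and $Q$ is not needed.

### 2.3 The Screened Level Scan

Suppose $p=r$ and $\|\gamma\|_0\le s$. Fix $0<\eta\le1/50$ and put

$$R=s\log r,\qquad \iota=1/(TR),\qquad \beta_*=\{2(1+6\eta)R/T\}^2 .$$

Let $\Gamma$ be the set of $s$-sparse vectors with entries in $\iota\mathbb Z$. Divide the sample into $\lceil1/\eta\rceil$ blocks of equal length, up to rounding. Call the union of two adjacent blocks a *window*. For each window, proceed as follows.

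1. Centre the data before the window and after it separately. For these training data $C$ is block diagonal, and $\phi_\beta$ and $\psi$ are defined accordingly.
2. With $\bar\phi=\sum_{i\ge0}\phi_{i\iota^2}/\{(i+1)(i+2)\}$, compute from the training data
$$\hat\gamma=\arg\max_{\tilde\gamma\in\Gamma}\ \{\log\bar\phi(y-X\tilde\gamma)-(1+\eta)\|\tilde\gamma\|_0\log r\}.\tag{2.3}$$
3. Centre the data in the window, and form $f_l$ and $H_{\beta_*}$ for that window. For each $l\in\mathcal G(R)$ in its interior, compute
$$\tilde Z_l=f_l'H_{\beta_*}(y-X\hat\gamma)\big/(f_l'H_{\beta_*}f_l)^{1/2}.$$

Reject if $|\tilde Z_l|>\mathrm{cv}(R)$ for some window and some $l$.

**Remark 2.3.** Estimator (2.3) is a minimum complexity estimator in the sense of Barron and Cover (1991). It treats the trends it fails to select as one additional random walk. Step 3 uses the known statistic for a jump in a random walk plus noise; see Romano et al. (2022). In their work the variance of the walk is a model parameter. Here the difficulty of screening determines it.

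## 3 ASYMPTOTIC THEORY

### 3.1 On the Effective Sample Size

**Assumption 1.**

1. The sequences $u_t,v_t,e_t,z_t$ are mutually independent. Each is i.i.d. centred Gaussian, with covariance $1$, $I_r$, $\sigma_e^2I$ and a nonsingular $\Sigma_z$, respectively. The constant $\sigma_e\ge0$ is fixed, and it is positive if $\dim w_t>r$.
2. The date $k$ lies in $\mathcal K=[\tau_1T,\tau_2T]\cap\mathbb Z$, for fixed $0<\tau_1<\tau_2<1$.

**Assumption 2.** $r\to\infty$, and $p\le(1-\varepsilon)T$ for a fixed $\varepsilon>0$.

Define

$$\nu_T=\frac{T+r+\sqrt{(T+r)^2+16\sigma_e^2rT}}{8r},\qquad n_T=\Big(1-\frac pT\Big)\nu_T .$$

Then $n_T\asymp T/r$, and $n_T\sim(T-p)/(4r)$ if $r=o(T)$.

**Theorem 3.1.** *Under Assumptions 1 and 2, uniformly in $k,l\in\mathcal K$,*

$$\mathrm E\bigg|\frac{f_k'Mf_l}{n_T}-\Big(1-\frac1{2\nu_T}\Big)^{|k-l|}\bigg|^2\longrightarrow0 .$$

**Remark 3.1.** A level shift raises the expected RSS, given $X$, by $\delta^2f_k'Mf_k$. Without trends, $f_k'Mf_k$ is asymptotic to $(T-p)\tau(1-\tau)$, where $\tau=k/T$. Many trends turn this parabola into a plateau of height $n_T$. Figure 4 of Qin et al. (2026) has $T=600$, $p=144$ and $r=16$. At these dimensions, with $\sigma_e=1$, the formula gives $n_T\approx8$, against a peak of $114$ without trends.

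The same loss affects the first step of RCRS.

**Corollary 3.1.** *Let $\hat l$ maximize the RSS of the regression on an intercept and $x_t$ over $l-h\le t<l+h$. Suppose Assumption 1 holds, $d=0$, $r\to\infty$, $p=O(h^{1/2})$ and $h=o(T)$. If $\delta^2=O(rh^{-1/2})$, then $P(|\hat l-k|\le h)\to0$.*

### 3.2 On the Level Scan

Fix $a\in\mathbb R$ and $b\ge0$ with $(|a|,b)\ne(1,0)$. With $\xi$ standard normal, put

$$\delta_T=a\sqrt{\frac{2\log r}{n_T}},\qquad\rho_T=b\sqrt{\frac{2\log r}{Tn_T}},\qquad\pi(\tau)=P(|a+b\sqrt\tau\,\xi|>1).$$

Let $\bar\pi$ be the average of $\pi$ over $[\tau_1,\tau_2]$.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold, and let $\delta=\delta_T$ under the alternative.*

1. *The level scan has size at most $1/\mathrm{cv}(r)$. If $\|d\|=\rho_T(1+o(1))$ and $k/T\to\tau$, its power is at least $\pi(\tau)-o(1)$, whatever $(\mu,\gamma)$ is.*
2. *Draw $k$ uniformly from $\mathcal K$ and, independently, $d$ from $N(0,\rho_T^2I_r/r)$. Take any tests with size at most $\alpha_T$ for all $(\mu,\gamma)$. The infimum over $(\mu,\gamma)$ of their average power is at most $\alpha_T+\bar\pi+o(1)$. For tests based on $(X,My)$, this bound holds at every $(\mu,\gamma)$, including $\gamma=0$.*
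3. *If $d=0$ and $|a|>1$, then $\hat k-k=o_p(T/r)$.*

**Remark 3.2.** With $b=0$, the theorem gives the sharp boundary $\delta^2=2\log r/n_T$. When $r=o(T)$, this is asymptotic to

$$\frac{8r\log r}{T-p}.$$

If $r\asymp T$, no level shift of fixed size can be detected.

**Remark 3.3.** Parts 1 and 2 match on every interval $[\tau_1,\tau_2]$. Among tests of vanishing size, nothing is therefore gained by testing the $r$ trend coefficients. The reason is that a change $d$ creates a jump $d'F_k$ at the break, and the rest of its effect is spread over too many directions to be seen. Kejriwal, Perron and Yu (2022) observed in fixed dimension that tests of some coefficients react to changes in the others. With many trends, this reaction is optimal.

For comparison, suppose both regimes have more than $p+1$ observations. If $\delta=0$ and $\|d\|=o(r^{3/4}/T)$, the power of the Chow test of all coefficients at the true date tends to its size. This is shown at the end of Section A.2.

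### 3.3 On the Limits of Screening

**Assumption 3.** $x_t=w_t$, $Q=I_r$, $d=0$ and $\|\gamma\|_0\le s$, where $s\ge1$. Further, $r\to\infty$, $\log s=o(\log r)$ and $R=s\log r=o(T)$.

This covers a fixed number of active predictors, as in Qin et al. (2026), and it allows $r\gg T$.

**Theorem 3.3.** *Let Assumptions 1 and 3 hold, and let $\delta=a\sqrt{8R\log R/T}$ under the alternative.*

1. *If $|a|>1$ and $\eta$ is small enough, the screened level scan has size tending to zero and power tending to one, uniformly in $(\mu,\gamma,k)$.*
2. *If $|a|<1$, the worst-case power of any test exceeds its size by at most $o(1)$. This remains true if it is known that $\|\gamma\|\le2R/T$.*

**Remark 3.4.** If $r=o(T)$, screening lowers the boundary from $8r\log r/T$ to $8R\log R/T$. An oracle that knows the active set does better by an unbounded factor: for $s\to\infty$, Theorem 3.2 puts its boundary at $8s\log s/T$.

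The gap comes from coefficients too small to be selected, which sure screening theorems exclude by a signal strength condition. These coefficients need not unbalance the regression. If $R=o(T^{1/2})$ and $\|\gamma\|\le2R/T$, then $\max_t\mathrm{Var}(\gamma'x_t)\to0$.

## 4 CONCLUSION

Regression on $r$ stochastic trends divides the information about a level shift by a factor of order $r$, even if all of them are redundant. A scan of the intercept is then optimal for changes in the intercept and in the trend coefficients. Screening reduces the effective number of trends to $s\log r$, and no further.

These results concern one break, Gaussian white noise innovations, exogenous predictors and known variances. The lower bounds carry over to any larger model, but the upper bounds are proved only in this setting. Theorem 3.3 does not cover cointegrated predictors or $s$ growing like a power of $r$. Estimator (2.3) requires an exhaustive search, and we do not know whether the constant $8$ is attainable in polynomial time under sparsity. We report no simulations.

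---

# Supplementary Material

## A Proofs of main results

### A.1 The Proof of Theorem 3.1

**Lemma A.1.** *For $\beta>0$, put $\theta=\beta/(1+\beta\sigma_e^2)$, $c=\sqrt{\theta/(\theta+4)}$ and $e^{-\omega}=(1-c)/(1+c)$. For $k\le l$,*

$$f_k'H_\beta f_l=\frac{1-\theta\sigma_e^2}{\sqrt{\theta(\theta+4)}}\,e^{-\omega(l-k)}\,\frac{(1-e^{-2\omega k})(1-e^{-2\omega(T-l)})}{1-e^{-2\omega T}},\tag{A.1}$$

$$\operatorname{tr}(I-H_\beta)=T\{c+\theta\sigma_e^2(1-c)\}+O(1).\tag{A.2}$$

*If $\beta\to0$, $T\sqrt\beta\to\infty$ and $\min(k,T-k)\asymp T$, then*

$$\psi(\beta)\sim T\sqrt\beta,\qquad f_k'H_\beta f_k\sim1/(2\sqrt\beta),\qquad\omega\sim\sqrt\beta.\tag{A.3}$$

*The ordered eigenvalues of $C$ satisfy $\kappa_i\asymp T^2/i^2$, uniformly in $1\le i<T$.*

*Proof.* The first-difference operator $D:\mathcal H\to\mathbb R^{T-1}$ sends $f_k$ to the $k$-th unit vector. Hence $K=(D'D)^{-1}$ and

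$$H_\beta=(1-\theta\sigma_e^2)\,D'(DD'+\theta I)^{-1}D .$$

The matrix $DD'$ is tridiagonal with entries $(-1,2,-1)$. Its determinant is $T$ and its eigenvalues are $\lambda_i=4\sin^2(\pi i/2T)$, which gives the order of $\kappa_i$.

Since $2+\theta=2\cosh\omega$, the $(k,l)$ entry of $(DD'+\theta I)^{-1}$ is

$$\frac{\sinh(\omega k)\sinh(\omega(T-l))}{\sinh\omega\,\sinh(\omega T)}.$$

This gives (A.1). The determinant of $DD'+\theta I$ is $\sinh(\omega T)/\sinh\omega$, so

$$\psi(\beta)=(T-1)\log(1+\beta\sigma_e^2)+\log\frac{\sinh(\omega T)}{T\sinh\omega},$$

and (A.3) follows. Finally, the monotone sum $\sum_i\theta/(\lambda_i+\theta)$ differs by $O(1)$ from $\frac T\pi\int_0^\pi\theta(\theta+2-2\cos x)^{-1}dx=Tc$. This gives (A.2). ∎

In the rest of Section A.1 and in Section A.2, Assumptions 1 and 2 hold and $\Delta=T^2/r^2$.

**Lemma A.2.** *Let $P$ be the residual projection on $\mathcal H$ for $m$ independent $N(0,C)$ columns, where $r/3\le m\le r$. Let $g$ be a further independent column. Then*

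$$\|PCP\|\prec\Delta,\qquad\operatorname{tr}(PCP)\prec r\Delta,\qquad(g'Pg)^{-1}\prec(r\Delta)^{-1}.$$

*Proof.* For the first bound we follow Halko et al. (2011). Write the columns as $C^{1/2}\Omega$ in the eigenbasis of $C$, with $\Omega$ standard Gaussian. Subscript 1 denotes the first $j=\lfloor m/2\rfloor$ coordinates and subscript 2 the others. For every $x$,

$$C^{1/2}(x-\Omega\Omega_1^+x_1)=\big(0,\ C_2^{1/2}(x_2-\Omega_2\Omega_1^+x_1)\big).$$

Hence $\|PC^{1/2}\|\le\|C_2\|^{1/2}+\|C_2^{1/2}\Omega_2\|\,\|\Omega_1^+\|$.

Each of the following fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001; Halko et al., 2011):

$$\|\Omega_1^+\|^{-1}\ge\sqrt m-\sqrt j-t,\qquad\|C_2^{1/2}\Omega_2\|\le(\operatorname{tr}C_2)^{1/2}+\|C_2\|^{1/2}(\sqrt m+t).$$

Take $t=\sqrt m/10$. Since $\|C_2\|=O(\Delta)$ and $\operatorname{tr}C_2=O(r\Delta)$, we get $\|PCP\|=O(\Delta)$ outside an event of probability at most $2e^{-m/200}$. On that event, use $\|C\|=O(r^2\Delta)$.

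By interlacing, the $i$-th eigenvalue of $PCP$ lies in $[\kappa_{i+m},\kappa_i]$ for $i<T-m$. Thus $\operatorname{tr}(PCP)\le r\|PCP\|+\sum_{i>r}\kappa_i\prec r\Delta$. Also $g'Pg$ stochastically dominates $\kappa_{r+i}\chi^2_i$ with $i=\lfloor\varepsilon r/2\rfloor$, which gives the last bound. ∎

The next lemma is a deterministic equivalent of a known type. Its form and the leave-one-out identity are as in Dereziński et al. (2020), whose condition $\operatorname{tr}C/\|C\|>r$ fails here. Multiplicative bounds for decaying spectra are due to Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024). We give a direct proof of the version we need.

**Lemma A.3.** *Let $\zeta=(T-1-p)/(T-1-r)$. There is a deterministic $\beta\asymp1/\Delta$ with $\operatorname{tr}(I-H_\beta)\sim r$ such that, uniformly in deterministic $f\in\mathcal H$,*

$$f'Mf-\zeta f'H_\beta f\prec r^{-1/2}f'H_\beta f .$$

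*Proof.* Replace $x_t$ by $Q'w_t$, $(Q^\perp)'w_t/\sigma_e$ and $\Sigma_z^{-1/2}z_t$, where $Q^\perp$ is an orthonormal complement of $Q$. This leaves $M$ unchanged. After centring, we have $r$ trend columns $g_1,\dots,g_r$ with law $N(0,C)$ and $p-r$ standard Gaussian columns, all independent.

Let $M_0$ be the residual projection for the trend columns. Let $M_j$ be the one that omits $g_j$, and let $q_j=g_j'M_jg_j$. Partitioned regression gives

$$M_0=M_j-\frac{M_jg_jg_j'M_j}{q_j},\qquad I-M_0=\sum_{j=1}^r\frac{M_jg_jg_j'}{q_j}.\tag{A.4}$$

We use the following consequence of Burkholder's inequality. If a function $Y$ of the trend columns changes by $\prec\epsilon$ when any one column is omitted, then $Y-\mathrm EY\prec\sqrt r\,\epsilon$.

*Step 1: the denominators.* By (A.4) and Lemma A.2, omitting a column changes $\operatorname{tr}(CM_0)$ or $\operatorname{tr}(CM_1)$ by $\prec\Delta$. Given $M_1$, the variable $q_1$ has mean $\operatorname{tr}(CM_1)$ and variance $2\|M_1CM_1\|_F^2\prec r\Delta^2$. Hence $\bar q=\mathrm Eq_1\asymp r\Delta$ and $\mathrm{Var}(q_1)=O(r\Delta^2)$. Set $\beta=r/\bar q$.

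*Step 2: a priori bounds.* Normalize $f'H_\beta f=1$ and put $h=H_\beta f$. Then

$$f=h+\beta Ch,\qquad\|h\|^2+\beta h'Ch=1 .$$

So $\|\beta M_1Ch\|\le\beta\|M_1C^{1/2}\|\,\|C^{1/2}h\|\prec1$, and therefore $\|M_1f\|\prec1$. Conditional normality gives

$$f'M_1g_1\prec\sqrt\Delta,\qquad g_1'h\prec\sqrt\Delta,\qquad\beta g_1'M_1Ch\prec\sqrt\Delta.\tag{A.5}$$

In particular $f'M_1f-f'M_0f\prec1/r$, so $f'M_0f-\mathrm Ef'M_0f\prec r^{-1/2}$.

*Step 3: the mean.* We have $f'M_0f-1=\beta f'M_0Ch-f'(I-M_0)h$. By (A.4) and (A.5),

$$\beta\,\mathrm Ef'M_0Ch=\beta\,\mathrm Ef'M_1Ch+O(1/r),$$

$$\mathrm Ef'(I-M_0)h=\beta\,\mathrm Ef'M_1Ch+r\,\mathrm E\Big[(f'M_1g_1)(g_1'h)\frac{\bar q-q_1}{\bar q\,q_1}\Big].$$

Hölder's inequality, with exponent 2 on $\bar q-q_1$, bounds the last term by $O(r\Delta\cdot\sqrt r\Delta/(r\Delta)^2)=O(r^{-1/2})$. Thus

$$\mathrm Ef'M_0f=\{1+O(r^{-1/2})\}f'H_\beta f$$

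uniformly in $f$. Sum this over the columns of $C^{1/2}$ and use $\bar q=\mathrm E\operatorname{tr}(CM_0)+O(\Delta)$. This gives $r\sim\beta\operatorname{tr}(CH_\beta)=\operatorname{tr}(I-H_\beta)$.

*Step 4: the stationary columns.* If $p>r$, their projections span a uniformly distributed subspace of the range of $M_0$. Hence $f'Mf/f'M_0f$ has the $\mathrm{Beta}\{(T-1-p)/2,(p-r)/2\}$ law. This variable differs from $\zeta$ by $\prec T^{-1/2}$. ∎

**Proof of Theorem 3.1.** Take $\beta$ from Lemma A.3, so that $\omega\asymp r/T$. Put

$$x=c+\theta\sigma_e^2(1-c),\qquad\nu=(1+c)/(4c).$$

By (A.2), $x\sim r/T$. From $\theta=4c^2/(1-c^2)$ we obtain

$$4x\nu^2-(1+x)\nu-\sigma_e^2=0,\qquad\frac{1-\theta\sigma_e^2}{\sqrt{\theta(\theta+4)}}=(1-x)\nu,\qquad e^{-\omega}=1-\frac1{2\nu}.$$

The first identity gives $\nu\sim\nu_T$, and hence $\zeta(1-x)\nu\sim n_T$. The last fraction in (A.1) tends to one uniformly on $\mathcal K$. The derivative of $(1-1/(2\nu))^j$ with respect to $\log\nu$ is at most one for all integers $j\ge0$, so $\nu$ may be replaced by $\nu_T$. Lemma A.3 and polarization complete the proof. ∎

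**Proof of Corollary 3.1.** Regress $1_{\{t>k\}}$ on $(1,x_t)$ over $|t-k|\le2h$, and let $\hat f_t$ be the residuals. The intercept absorbs the initial value of $F_t$, so Theorem 3.1 gives $\delta^2\|\hat f\|^2=O_p(\delta^2h/r)=O_p(\sqrt h)$.

For $|l-k|\le h$, the RSS at $l$ is at most $\sum_{t=l-h}^{l+h-1}(u_{t+1}+\delta\hat f_t)^2$. By Kolmogorov's maximal inequality, applied given $X$, this is $2h+O_p(\sqrt h)$ uniformly in such $l$.

On the other hand, the number of disjoint break-free periods of length $2h$ diverges. Their RSS are independent $\chi^2_{2h-p-1}$ variables. Their maximum, minus $2h$ and divided by $\sqrt h$, therefore tends to infinity in probability. ∎

### A.2 The Proof of Theorem 3.2

The first lemma is a form of the truncated second moment method (Ingster and Suslina, 2003).

**Lemma A.4.** *Fix $\eta\in(0,1)$ and let $N\to\infty$. Let $h$ be a random vector and $\tilde h$ an independent copy. Suppose that*

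$$\|h\|^2\le2(1-\eta)\log N\ \text{ a.s.},\qquad\mathrm E(h'\tilde h)^2\le(\log N)^3/N .$$

*Then the TV between the mixture of the laws $N(h,I)$ and $N(0,I)$ tends to zero, uniformly over such $h$.*

*Proof.* Let $L_h$ be the likelihood ratio of $N(h,I)$ to $N(0,I)$, and let $\bar L_h=L_h1\{L_h\le N^{1-\eta/2}\}$. Under $N(h,I)$, the variable $\log L_h$ has mean $\|h\|^2/2$ and variance $\|h\|^2$. Chebyshev's inequality gives $\mathrm E_0\bar L_h\ge1-8/(\eta^2\log N)$.

Also $\mathrm E_0\bar L_h\bar L_{\tilde h}\le\min(e^{h'\tilde h},N^{1-\eta/2})$. Let $\bar L$ be the average of $\bar L_h$ over $h$. For every $\epsilon>0$,

$$\mathrm E_0\bar L^2\le e^\epsilon+N^{1-\eta/2}\epsilon^{-2}\,\mathrm E(h'\tilde h)^2=e^\epsilon+o(1).$$

Hence $\bar L\to1$ in $L^2$. The part removed by truncation tends to zero in $L^1$. ∎

Let $U$ be the $T\times r$ matrix with rows $(Q'w_t-F_k)'1_{\{t>k\}}$, and let $J=\delta+d'F_k$. Then

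$$My=JMf_k+MUd+Mu.\tag{A.6}$$

**Lemma A.5.** *Uniformly in $k$, $\mathrm E\|U'MU\|_F^2=O(T^4/r)$.*

*Proof.* Split the trends into two halves and write $U=(U_1,U_2)$. Then

$$\|U'MU\|_F=\|MUU'M\|_F\le\|U_1'MU_1\|_F+\|U_2'MU_2\|_F .$$

Let $P\succeq M$ be the residual projection for the intercept and the second half of the trend columns. It is independent of $U_1$. The centred columns of $U_1$ are i.i.d. Gaussian, with covariance at most $\sum_{l\ge k}f_lf_l'+\sigma_e^2I\preceq C$. Given $P$, the columns of $PU_1$ therefore have a covariance $S\preceq PCP$. By Lemma A.2,

$$\mathrm E\|U_1'MU_1\|_F^2\le\mathrm E\|U_1'PU_1\|_F^2\le r\,\mathrm E(\operatorname{tr}S)^2+2r^2\,\mathrm E\operatorname{tr}S^2=O(r^3\Delta^2).$$

The same argument applies to $U_2$. ∎

**Proof of Theorem 3.2.** *Part 1.* Under the null, each $Z_l$ is standard normal. Since $|\mathcal G(r)|\le r\log r$, the union bound gives the size.

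Under the alternative, let $l$ be the grid point nearest to $k$. Then

$$\|M(f_l-f_k)\|^2\le|l-k|\le T/(r\log r)=o(n_T).$$

Let $V=U'Mf_l/\|Mf_l\|$. For every orthogonal $O$, the pairs $(M,U)$ and $(M,UO)$ have the same law. Since $\rho_T^2=O(r\log r/T^2)$, Lemma A.5 gives

$$\mathrm E(d'V)^2=\frac{\|d\|^2}r\,\mathrm E\|V\|^2\le\frac{\|d\|^2}r\,\mathrm E\|U'MU\|_F=O\Big(\frac{\log r}{\sqrt r}\Big).$$

By (A.6) and Theorem 3.1, $Z_l=J\sqrt{n_T}\{1+o_p(1)\}+O_p(1)$. As $J$ has law $N(\delta_T,k\|d\|^2)$, the ratio $Z_l/\mathrm{cv}(r)$ converges in law to $a+b\sqrt\tau\,\xi$. This proves Part 1.

*Part 2.* We reveal $\mathcal F=\sigma(X,F_1,\dots,F_T)$ to the test and bound the TV between the null and the mixed alternative in three steps.

*Step 1: removing $(\mu,\gamma)$.* Give $(\mu,\gamma)$ the prior $N(0,\sigma_0^2I)$, and let $\sigma_0\to\infty$ with $T$ fixed. Given $(\mathcal F,k,d)$, the vector $(I-M)y$ is Gaussian and independent of $My$. The break shifts its mean by a fixed vector, which changes its law by a vanishing amount in TV. By dominated convergence, it suffices to compare the laws of $(\mathcal F,My)$. These laws do not depend on $(\mu,\gamma)$, which also gives the last claim of Part 2.

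*Step 2: removing $MUd$.* Condition on $(\mathcal F,k)$. Write

$$d=\rho_Tr^{-1/2}\xi\,F_k/\|F_k\|+d_\perp,$$

where $\xi$ is standard normal and $d_\perp$ is independent of $\xi$ and orthogonal to $F_k$. Then $J$ does not involve $d_\perp$. Put $\epsilon_T=\rho_T^2\|U'MU\|_F/r$, which is $o_p(1)$ by Lemma A.5.

Given also $\xi$, the vector $MUd$ is Gaussian. Its mean has squared norm at most $\xi^2\epsilon_T$, and its covariance has Frobenius norm at most $\epsilon_T$. The Kullback–Leibler divergence of the law of (A.6) from that of $JMf_k+Mu$ is thus at most $\xi^2\epsilon_T/2+\epsilon_T^2/4$. By Pinsker's inequality, we may delete $MUd$ at a cost of $o(1)$ in TV.

*Step 3: the jump.* Fix $\eta\in(0,1)$. Define

$$E=\{J^2\max(n_T,\|Mf_k\|^2)\le2(1-\eta)\log r\},\qquad h=JMf_k1_E .$$

Replacing $JMf_k$ by $h$ costs at most $P(E^c)$ in TV. By Lemma A.2,

$$\sum_{k,l}(f_k'Mf_l)^2=\|MKM\|_F^2\le\|M_0CM_0\|_F^2\prec r\Delta^2 .$$

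For a conditionally independent copy $\tilde h$, it follows that

$$\mathrm E\{(h'\tilde h)^2\mid\mathcal F\}\le\Big(\frac{2\log r}{n_T}\Big)^2\frac{\|MKM\|_F^2}{|\mathcal K|^2}=O_p\Big(\frac{\log^2r}r\Big).$$

Lemma A.4, applied given $\mathcal F$ on the range of $M$, now bounds the total TV by $P(E^c)+o(1)$.

Since $\|F_k\|^2/(rk)\to1$ in probability,

$$J\sqrt{n_T/(2\log r)}=a+b\sqrt{k/T}\,\xi+o_p(1).$$

By Theorem 3.1, $\limsup P(E^c)$ is at most the average over $\tau$ of $P\{(a+b\sqrt\tau\xi)^2\ge1-\eta\}$. This average decreases to $\bar\pi$ as $\eta\downarrow0$.

*Part 3.* We have $Z_l=\delta\|Mf_k\|\varrho_l+\xi_l$, where each $\xi_l$ is standard normal and $\varrho_l$ is the cosine of the angle between $Mf_k$ and $Mf_l$. Apply Lemma A.3 with fourth moments, a union bound over the grid, and (A.1). Uniformly on the grid,

$$|\varrho_l|\le e^{-\omega|k-l|}+o_p(1),\qquad\omega\asymp r/T .$$

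Fix $\epsilon>0$ and consider $|Z_l|/\sqrt{2\log r}$.

- At the grid point nearest to $k$, it equals $|a|+o_p(1)$.
- Over $|l-k|>T\log r/r$, its maximum is at most $1+o_p(1)$.
- The range $\epsilon T/r<|l-k|\le T\log r/r$ contains $O(\log^2r)$ grid points. The maximum there is at most $|a|e^{-\epsilon\omega T/r}+o_p(1)$.

Hence $P(|\hat k-k|\le\epsilon T/r)\to1$. ∎

For the claim in Remark 3.3, note that the Chow statistic is conditionally $\chi^2_{p+1}$ with noncentrality $\|JMf_k+MUd\|^2$. Rotation invariance and Lemma A.5 give

$$\mathrm E\|MUd\|^2=\|d\|^2\,\mathrm E\operatorname{tr}(U'MU)/r=O(\|d\|^2T^2/r).$$

When $\delta=0$, we also have $J^2\|Mf_k\|^2=O_p(\|d\|^2T^2/r)$. If $\|d\|=o(r^{3/4}/T)$, the noncentrality is $o_p(\sqrt p)$, so the power tends to the size.

### A.3 The Proof of Theorem 3.3

Under Assumption 3, the centred vector $X\gamma$ has law $N(0,\|\gamma\|^2C)$ for every deterministic $\gamma$.

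**Lemma A.6.** *Let $0<\alpha\le1$. Let $W\sim\phi_{(1-\alpha)\beta}$ and $g\sim N(0,\alpha\beta C)$ be independent, and put $\mathcal I=\log\{\phi_{(1-\alpha)\beta}(W)/\phi_\beta(W+g)\}$. Then $\mathrm E\mathcal I\le\alpha\psi(\beta)/2$, with equality if $\alpha=1$. Moreover,*

$$\log\mathrm Ee^{\lambda(\mathcal I-\mathrm E\mathcal I)}\le\lambda^2\alpha\psi(\beta),\qquad|\lambda|\le1/2 .$$

*Proof.* The mean is $\{\psi(\beta)-\psi((1-\alpha)\beta)\}/2$, and $\psi$ is concave with $\psi(0)=0$. This gives the first claim.

In the eigenbasis of $C$, we have $\mathcal I-\mathrm E\mathcal I=\sum_i(A_i^2-B_i^2)/2$. The pairs $(A_i,B_i)$ are independent and bivariate normal with standard margins. Their squared correlation is $1-\varrho_i^2$, where $\varrho_i^2=\alpha\beta\kappa_i/(1+\beta\kappa_i)$. Factoring the difference of squares shows that the $i$-th term is $\varrho_i$ times a product of two independent standard normals. The logarithmic moment generating function is therefore

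$$-\tfrac12\sum_i\log(1-\lambda^2\varrho_i^2)\le\lambda^2\sum_i\varrho_i^2\le\lambda^2\alpha\psi(\beta).\qquad∎$$

**Lemma A.7.** *If neither training segment contains a break, then $P(\|\hat\gamma-\gamma\|^2\le\beta_*)\to1$ uniformly over $\|\gamma\|_0\le s$.*

*Proof.* The maximum in (2.3) exists almost surely, because $\bar\phi$ vanishes at infinity and any $s$ columns are linearly independent.

Rounding $\gamma$ to $\Gamma$ moves it by at most $\sqrt s\,\iota$. It changes the law of the data by a Kullback–Leibler divergence of at most $s\iota^2\operatorname{tr}C=O(s/R^2)\to0$. So we may assume $\gamma\in\Gamma$ and prove that $\|\hat\gamma-\gamma\|\le\sqrt{\beta_*}-\sqrt s\,\iota$ with probability tending to one.

Let $S$ be the support of $\gamma$. For $\tilde\gamma\in\Gamma$, let $\tilde\gamma_S$ be its restriction to $S$, and let $j$ be the number of its nonzero entries outside $S$. Put

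$$\beta=\|\tilde\gamma-\gamma\|^2,\quad\beta_0=\|\tilde\gamma_S-\gamma\|^2,\quad V=s\log(3+\sqrt\beta/\iota)+\sqrt R,\quad\ell=j\log r+4V .$$

The vector $\tilde\gamma-\gamma$ has at most $2s$ nonzero entries. Since $\sum_{n\in\mathbb Z}(3+|n|)^{-2}<1$ and $\sum_j\binom rjr^{-j}\le e$,

$$\sum_{\tilde\gamma\in\Gamma}e^{-\ell}\le e^{1-4\sqrt R}\to0 .$$

Write $\Lambda(\tilde\gamma)=\log\bar\phi(y-X\tilde\gamma)$. Each of the following inequalities fails with probability at most $e^{-\ell}$:

$$\Lambda(\tilde\gamma)\le\log\phi_{\beta_0}(y-X\tilde\gamma_S)+\ell,\tag{A.7}$$

$$\Lambda(\tilde\gamma)\le\log\phi_\beta(y-X\tilde\gamma)+\ell,\tag{A.8}$$

$$\log\phi_0(u)-\log\phi_\beta(y-X\tilde\gamma)\ge(\tfrac12-\eta)\psi(\beta)-\ell/\eta.\tag{A.9}$$

For (A.7), the vector $y-X\tilde\gamma_S$ has density $\phi_{\beta_0}$ and is independent of $X(\tilde\gamma-\tilde\gamma_S)$. The ratio $\bar\phi(y-X\tilde\gamma)/\phi_{\beta_0}(y-X\tilde\gamma_S)$ thus has mean one, and Markov's inequality applies. The same reasoning gives (A.8). Inequality (A.9) follows from Lemma A.6 with $\alpha=1$ and $\lambda=-\eta$.

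With probability tending to one, all three hold throughout $\Gamma$. We now evaluate them at $\tilde\gamma=\hat\gamma$.

*Few false selections.* The weight of $\phi_{\beta_0}$ in $\bar\phi$ is at least $e^{-4V}$. Comparing $\hat\gamma$ with $\hat\gamma_S$ in (2.3) and using (A.7),

$$(1+\eta)j\log r\le\Lambda(\hat\gamma)-\Lambda(\hat\gamma_S)\le j\log r+8V .$$

Hence $\ell\le12V/\eta$.

*Small error.* Comparing $\hat\gamma$ with $\gamma$ gives $\Lambda(\hat\gamma)\ge\log\phi_0(u)-\log2-(1+\eta)R$. With (A.8) and (A.9), this yields

$$(\tfrac12-\eta)\psi(\beta)\le(1+\eta)R+25V/\eta^2.\tag{A.10}$$

Regard both sides as functions of $v=\log\sqrt\beta$, and let $e^{v_0}=\sqrt{\beta_*}-\sqrt s\,\iota$. The training sample has at least $(1-2\eta)T-O(1)$ observations. By (A.3), the left side of (A.10) at $v_0$ is at least

$$\{(1-2\eta)^2(1+6\eta)-o(1)\}R .$$

This constant exceeds $1+\eta$ when $0<\eta\le1/50$. At $v_0$ we also have $V=O(s\log R+\sqrt R)=o(R)$, because $\log R=o(\log r)$. So (A.10) fails at $v_0$.

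The function $v\mapsto\psi(e^{2v})$ is convex. For $v\ge v_0$, its slope is at least $\psi(e^{2v_0})-\psi(e^{2v_0-2})$, which is of order $R$ by (A.3). The slope of $V$ is at most $s=o(R)$. Hence (A.10) fails for all $v\ge v_0$, which proves the lemma. ∎

**Proof of Theorem 3.3.** *Part 1.* Choose $\eta<\min(\tau_1,1-\tau_2)$ with $1+6\eta<a^2$. After centring, the data in a window are independent of its training data.

Condition on training data for which $\beta=\|\hat\gamma-\gamma\|^2\le\beta_*$. In the window, $y-X\hat\gamma$ is Gaussian with covariance $I+\beta C\preceq H_{\beta_*}^{-1}$. So each $\tilde Z_l$ is normal with variance at most one.

Under the null these variables are centred, and there are at most $2R\log R$ of them. By Lemma A.7 and the union bound, the size is at most $2/\mathrm{cv}(R)+o(1)$.

Under the alternative, some window contains $k$ at a distance of order $T$ from both ends. Its training segments contain no break, so Lemma A.7 applies. Let $l$ be the grid point nearest to $k$. Since $H_{\beta_*}\preceq I$,

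$$(f_l-f_k)'H_{\beta_*}(f_l-f_k)\le|l-k|=o(T/R).$$

By (A.3), the squared conditional mean of $\tilde Z_l$ is asymptotic to

$$\frac{\delta^2}{2\sqrt{\beta_*}}=\frac{2a^2\log R}{1+6\eta}.$$

As $\mathrm{cv}(R)^2\sim2\log R$, the power tends to one.

*Part 2.* We use the block prior of Joseph and Barron (2012) and a conditional second moment argument in the spirit of Reeves et al. (2019). As in Section A.2, a diffuse prior on $\mu$ reduces the data to $X$ and the centred $y$.

Fix $0<\eta<1-|a|$, and define $\beta$ by $\psi(\beta)=2(1-\eta)R$. By (A.3), $T\sqrt\beta\sim2(1-\eta)R$. Take $s$ disjoint groups of $m=\lfloor r/s\rfloor$ predictors. Choose one predictor uniformly from each group, and give it the coefficient $\sqrt{\beta/s}$. Then $\|\gamma\|=\sqrt\beta\le2R/T$ for large $T$.

*Step 1: the predictors become uninformative.* Let $P_\gamma$ be the null law of $(X,y)$. Let $P_*$ be the law under which $y\sim\phi_\beta$ is independent of $X$. The likelihood ratio of $P_\gamma$ to $P_*$ is $L_\gamma=\phi_0(y-X\gamma)/\phi_\beta(y)$. For a subset $A$ of the support of $\gamma$, put

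$$\mathcal I_A=\log\frac{\phi_{(1-|A|/s)\beta}(y-X\gamma_A)}{\phi_\beta(y)},\qquad E_\gamma=\bigcap_A\{\mathcal I_A\le(1-\eta/2)|A|\log r\}.$$

Note that $\mathcal I_\emptyset=0$. Lemma A.6 with $\alpha=|A|/s$ and $\lambda=\eta/8$ gives

$$P_\gamma(E_\gamma^c)\le\sum_{A\ne\emptyset}r^{-\eta^2|A|/32}=(1+r^{-\eta^2/32})^s-1\to0 .$$

Let $\tilde\gamma$ be another draw from the prior, whose support meets that of $\gamma$ exactly in $A$. Integrating out the columns used only by $\tilde\gamma$,

$$\mathrm E_*[L_\gamma1_{E_\gamma}L_{\tilde\gamma}]=\mathrm E_\gamma[1_{E_\gamma}e^{\mathcal I_A}]\le r^{(1-\eta/2)|A|}.$$

This overlap has prior probability at most $m^{-|A|}$. Let $\bar L$ be the prior average of $L_\gamma1_{E_\gamma}$. Then $\mathrm E_*\bar L\to1$ and

$$\mathrm E_*\bar L^2\le(1+r^{1-\eta/2}/m)^s\to1,$$

because $s=r^{o(1)}$. Hence the null mixture is within $o(1)$ of $P_*$ in TV. Translating $y$ by $\delta f_k$ gives the corresponding statement for the alternative at each $k$, with the same error.

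*Step 2: a jump in a random walk plus noise.* It remains to compare $\phi_\beta$ with the mixture of its translates by $\delta f_k$, for $k$ uniform on $\mathcal K$. After whitening, the shift is $h=\delta H_\beta^{1/2}f_k$. By (A.3), for large $T$,

$$\|h\|^2=\{1+o(1)\}\frac{2a^2\log R}{1-\eta}\le2(1-\eta)\log R .$$

By (A.1), with $\omega\asymp R/T$,

$$\mathrm E(h'\tilde h)^2=O\Big(\frac{\log^2R}{T^2}\sum_{k,l}e^{-2\omega|k-l|}\Big)=O\Big(\frac{\log^2R}R\Big).$$

Lemma A.4 with $N=R$ shows that the TV between the null and alternative mixtures tends to zero. This proves Part 2. ∎
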